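# Explicit Nonconvex MPC without an RKHS Norm Oracle: Smoothed Polynomial Complexity for Input-Constrained Analytic Systems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the explicit representation of globally optimal nonlinear model predictive control (MPC) laws. The dynamics and costs are analytic, the inputs lie in a box, and the state and input dimensions are fixed. State constraints may enter through smooth penalties only. A known constant $K$ bounds the model data and the amplification of state errors over the horizon $T$. We assume neither convexity nor continuity of the law.

We add to the cost a random linear term with coefficients in $[0,\sigma]$. With probability at least $1-\beta$, our algorithm constructs an explicit controller that is within $2^{-b}$ of the global minimizer of the perturbed problem at every state with $b$ binary digits. The offline arithmetic cost and the memory are polynomial in $T$, $K$, $1/\sigma$, $1/\beta$ and $b$. The online time is polynomial in $b+\log(TK/(\sigma\beta))$. Without the perturbation, such controllers do not exist in general unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even with one state and one input.

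The main step is a reduction theorem. With high probability, a perturbed problem with $n$ states is exactly equivalent, for all states at once, to polynomially many analytic problems with $12n$ decision variables, whatever the horizon. Their reproducing kernel Hilbert space (RKHS) norms are bounded a priori, so kernel interpolation applies without a norm oracle.

## 1 Introduction

This section explains the question, places it in the literature, and states our results.

### 1.1 Motivation

Approximate MPC replaces an online optimization by a function computed offline. If the MPC law $f$ tolerates input disturbances of size $\epsilon$, any function uniformly within $\epsilon$ of $f$ inherits its closed-loop guarantees [3]. The thesis [1] and the subsequent article [2] construct such a function by kernel interpolation on local cubes. The bound in [1] is $\mathcal O((L/\epsilon)^n)$ samples for an $L$-Lipschitz law with $n$ states.

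That guarantee has three premises. The solver returns a unique minimizer, the law is Lipschitz and lies in an RKHS, and a heuristic extrapolation bounds its local RKHS norms. All three concern the unknown solution, and all three can fail for a nonconvex problem. We ask whether bounds on the *model* can replace them, at a cost polynomial in both the horizon and the number of correct digits.

In the worst case this is impossible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Proposition 1). We show that it becomes possible for input-constrained problems after one small random perturbation of the cost.

The perturbation does not make the law regular. For the cost $u^4-x_1u^2-x_2u$, the minimizer jumps across a half-line that ends in a cube-root singularity. A linear term in $u$ only translates this picture. We therefore bound how degenerate the problem can be at its worst state.

### 1.2 Related Work

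**Explicit and approximate MPC.** Linear MPC has a piecewise affine solution [4], whose number of regions can be exponential. For polynomial data, algebraic methods give exact parametric solutions [5], with complexity bounds at least exponential in the number of decision variables. Gridded dynamic programming [6] is polynomial in the horizon but also polynomial in $1/\epsilon$. Recent certificates for neural approximations of nonlinear MPC are Lipschitz-based [7]. We know of no earlier explicit controller for general nonconvex problems whose size is polynomial in both the horizon and $\log(1/\epsilon)$.

**RKHS norm bounds.** Reference [8] bases norm estimation on superconvergence. It requires the target to be smoother than a general RKHS function, and its justification is asymptotic. We instead interpolate auxiliary functions whose norms are known by construction.

**Smoothed analysis.** Our model of randomness follows Spielman and Teng [9]. Random costs isolate the optimum of a binary program [10], and Beier and Vöcking [11] used this to turn pseudo-polynomial algorithms into smoothed polynomial ones. Extensions to several objectives appear in [12], [13]. Our passage from a coarse solver to high accuracy follows the idea of [11]. Continuous variables require a different isolation lemma and control of degenerate minima. Random linear terms also stabilize nonconvex minimizers in online learning [14].

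**Generic optimization.** Linear perturbations generically give second-order optimality conditions for a single problem [15]. The closest precursor for families is due to Bernard and Contreras [16]. They show that, after a generic perturbation, sets of minimizing measures have dimension at most the number of parameters. These results are qualitative. Our quantitative argument uses Minty's parametrization [17], the Brøndsted–Rockafellar estimate [18], and the classical elimination of nondegenerate directions [19].

### 1.3 Contributions

Our first contribution is a reduction theorem for analytic costs on a box (Theorem 1). With high probability over the perturbation, all global minimizers at all states lie on polynomially many analytic charts. Each chart has $12n$ free variables and an explicit RKHS norm bound. For fixed $n$, the number of charts is polynomial in the number of decision variables, although the problem may have exponentially many local minima.

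Second, we turn the charts into an explicit controller (Theorem 2). The calls to a global solver do not depend on the target accuracy. Once the offline algorithm reports success, the bound on the suboptimality is deterministic.

Third, for MPC with fixed dimensions and polynomially bounded sensitivity, we remove the solver as well (Theorem 3). The whole construction then runs in polynomial time.

The results concern the perturbed problem and use derivatives of the model. They do not cover hard state constraints or the exact penalties used in [1]. The exponents are large, and we make no claim of practical efficiency.

### 1.4 Outline

Section 2 gives the setting and the tools. Section 3 studies near-optimal inputs at one state. Section 4 proves the reduction theorem, and Section 5 constructs the controller. Section 6 treats MPC and the lower bound, and Section 7 concludes.

## 2 Problem Setting and Background

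Throughout, $\|\cdot\|$ is the Euclidean norm or the induced multilinear norm, and $\mathbb D$ is the open complex unit disc.

### 2.1 The Perturbed Problem

Let $\mathcal X=[0,1]^n$ be the set of states and $\mathcal U=[0,1]^p$ the set of input sequences.

**Assumption 1.** *A constant $B\ge1$ is known such that the cost $J(x,u)$ is holomorphic within distance $1/B$ of $\mathcal X\times\mathcal U$ in $\mathbb C^{n+p}$. On this set, $J$ is real for real arguments and $\|D^jJ\|\le B$ for $j=0,1,2,3$.*

Fix $\sigma,\beta\in(0,1]$, and draw $\theta$ once, uniformly from $[0,\sigma]^p$. Define

$$J_\theta(x,u)=J(x,u)-\theta^\top u,\qquad V(x)=\min_{u\in\mathcal U}J_\theta(x,u),$$

$$S_\delta(x)=\{u\in\mathcal U: J_\theta(x,u)\le V(x)+\delta\}.$$

Both $J_\theta$ and $V$ are $B$-Lipschitz in $x$. Hence

$$S_\delta(x)\subseteq S_{\delta+2B\|x-x'\|}(x').\tag{2.1}$$

A *$\delta$-solver* receives a state $x$ and a closed box $\mathcal R\subseteq\mathcal U$. It returns a point of $\mathcal R$ whose cost is within $\delta$ of $\min_{\mathcal R}J_\theta(x,\cdot)$. We only need inverse polynomial $\delta$, and we implement such a solver in Section 6.

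Offline, we count real arithmetic operations, comparisons, square roots, random draws, and evaluations of the model functions and their first two derivatives. Online, we count bit operations on a random-access machine.

### 2.2 Kernel Interpolation

Let $d=13n$ and $\mathcal Q=[-\frac14,\frac14]^d$. We use the Szegő kernel

$$k(z,z')=\prod_{i=1}^d(1-z_iz_i')^{-1}.$$

Its RKHS consists of the power series with real square-summable coefficients. By Parseval's identity, every holomorphic $g$ that is real on real arguments satisfies

$$\|g\|_k\le\sup_{\mathbb D^d}|g|.\tag{2.2}$$

**Lemma 1.** *Let $\hat g$ be the kernel interpolant of $g$ on the uniform grid in $\mathcal Q$ with $M\ge2$ samples per axis. Then $|g-\hat g|\le2^{d-M}\|g\|_k$ on $\mathcal Q$.*

*Proof.* Let $a_1,\dots,a_M$ be the nodes on one axis, and let $\pi(y)=\prod_j\frac{y-a_j}{1-a_jy}$. Then $|\pi|\le2^{-M}$ on $[-\frac14,\frac14]$. In one variable, the RKHS functions vanishing at the nodes have reproducing kernel $\pi(y)\pi(y')/(1-yy')$. Taking tensor products shows that the power function satisfies

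$$P(z)^2=k(z,z)\Big(1-\prod_{i=1}^d\big(1-\pi(z_i)^2\big)\Big)\le(16/15)^d\,d\,4^{-M}\le4^{d-M}.$$

The claim follows from the standard bound $|g-\hat g|\le P\|g\|_k$. ∎

The interpolant is a polynomial of degree less than $M$ in each variable, divided by $\prod_{i,j}(1-a_jz_i)$. The coefficients of the numerator are at most $(5/4)^{dM}\|g\|_k$ in modulus. The denominator is at least $(15/16)^{dM}$ on $\mathcal Q$. Rounding those coefficients to $\mathcal O(dM)$ binary places therefore changes $\hat g$ by at most $2^{-M}$ on $\mathcal Q$. We call the result the *rounded interpolant*.

### 2.3 Real Algebraic Computations

We use two standard facts [20, Chapter 11]. Fix the number of variables, and consider $r$ integer polynomials with degrees and coefficient bit lengths at most $D$.

- **(A1)** Quantifiers can be eliminated from a first-order formula in these polynomials in time polynomial in $r$, $D$ and the length of the formula.
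- **(A2)** A cylindrical algebraic decomposition, with the constant signs of the polynomials on each cell, can be computed in time $(rD)^{\mathcal O(1)}$. Each section is a specified real root of a polynomial whose degree and bit length are $D^{\mathcal O(1)}$.

A rational point of bit length $\mathcal O(D)$ can then be located by one binary search per coordinate, as in [21]. Each comparison is a Sturm computation for one polynomial. Point location thus takes $(D+\log r)^{\mathcal O(1)}$ bit operations.

## 3 Near-optimal Inputs under a Random Perturbation

In this section the state $x$ is fixed and omitted from the notation. We first count well-separated near-optimal inputs, and then bound the probability that one of them is highly degenerate.

### 3.1 Isolation

Let $\operatorname{pack}_r(S)$ be the largest number of points of $S$ with pairwise distances at least $2r$.

**Lemma 2.** *For any continuous $J$ on $\mathcal U$, any $\delta>0$ and any $r\in(0,\frac12]$,*

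$$\mathbb E\operatorname{pack}_r(S_\delta)\le\exp\Big(3p\Big(\frac{\delta}{\sigma r^2}\Big)^{1/3}\Big).$$

*Proof.* **Part 1:** Fix $\kappa>0$. We show that, for $u\in S_\delta$, the vector $\theta+\kappa u$ nearly determines $\theta$.

The function $\Phi(\theta)=\max_{u\in\mathcal U}(\theta^\top u-J(u))$ is finite and convex on $\mathbb R^p$. Its proximal map $R=(I+\kappa\,\partial\Phi)^{-1}$ is defined everywhere and is 1-Lipschitz [17]. Let $u\in S_\delta$ and $\theta'=R(\theta+\kappa u)$. Then $u'=u+(\theta-\theta')/\kappa$ lies in $\partial\Phi(\theta')$. Therefore

$$\Phi(\theta')\ge\Phi(\theta)+u^\top(\theta'-\theta)-\delta,\qquad \Phi(\theta)\ge\Phi(\theta')+u'^\top(\theta-\theta').$$

Adding these gives $\|\theta-\theta'\|^2\le\kappa\delta$. Since $R$ is 1-Lipschitz, every $v$ within distance $r$ of $S_\delta$ satisfies

$$\|\theta-R(\theta+\kappa v)\|\le\sqrt{\kappa\delta}+\kappa r.\tag{3.1}$$

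**Part 2:** Let $\Omega$ be the compact set of pairs $(\theta,v)$ with $\theta\in[0,\sigma]^p$ and $\operatorname{dist}(v,S_\delta)\le r$. Writing $c_p$ for the volume of the unit ball, we have

$$\operatorname{vol}\Omega\ge\sigma^pc_pr^p\,\mathbb E\operatorname{pack}_r(S_\delta).$$

The substitution $z=\theta+\kappa v$ multiplies volume by $\kappa^p$. The variable $z$ ranges over a cube of side at most $\sigma+2\kappa$. For each $z$, inequality (3.1) confines $\theta$ to a ball. Hence

$$\kappa^p\operatorname{vol}\Omega\le(\sigma+2\kappa)^pc_p\big(\sqrt{\kappa\delta}+\kappa r\big)^p.$$

Choose $\kappa=\sigma\lambda$ with $\lambda=(\delta/(\sigma r^2))^{1/3}$. The two inequalities give $\mathbb E\operatorname{pack}_r(S_\delta)\le(1+2\lambda)^p(1+\lambda)^p\le e^{3p\lambda}$. ∎

### 3.2 Degeneracy

Let $t\in(0,\frac14]$. An index $i$ is *free* at $u$ if $t<u_i<1-t$. Degeneracy has two sources: bounds that are only weakly active, and free directions with little curvature.

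**Lemma 3.** *Let Assumption 1 hold and let $q\ge1$ be an integer. The probability that some $u\in S_{2Bt^3}$ has $q$ non-free indices with $|\partial_{u_i}J_\theta(u)|\le2Bt$ is at most $(33pBt/\sigma)^q$.*

*Proof.* Fix a set $I$ of $q$ indices and a cube $C=\prod_{i\in I}C_i$, where each $C_i$ is $[0,t]$ or $[1-t,1]$. Condition on the $\theta_i$ with $i\notin I$. The function

$$g(v)=\min\Big\{J(u)-\sum_{i\notin I}\theta_iu_i:\ u\in\mathcal U,\ u_I=v\Big\}$$

does not depend on $\theta_I$.

Suppose that $u$ witnesses the event for $I$, with $u_I\in C$. Replace $u_I$ by any $v\in C$. Taylor's theorem gives

$$V\le g(v)-\theta_I^\top v\le V+2Bt^3+2qBt^2+\tfrac12qBt^2\le V+3qBt^2.$$

Apply this at the endpoints $v$ and $v+te_i$ of a fixed edge of $C$. We obtain

$$\Big|\theta_i-\frac{g(v+te_i)-g(v)}t\Big|\le3qBt\qquad\forall i\in I.$$

This has conditional probability at most $(6qBt/\sigma)^q$. There are at most $(2ep/q)^q$ choices of $I$ and $C$, and $12e<33$. ∎

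**Lemma 4.** *Let Assumption 1 hold and let $q\ge1$ be an integer. Consider the event that some $u\in S_{2Bt^3}$ admits a $q$-dimensional subspace, supported on its free indices, on which $v^\top\nabla_u^2J(u)v\le2Bt\|v\|^2$. Its probability is at most $e^3(28p^3Bt/\sigma)^{q/2}$.*

*Proof.* Let $v$ lie in the subspace, with $\|v\|\le t$. Then $u\pm v\in\mathcal U$ and

$$J_\theta(u+v)+J_\theta(u-v)\le2J_\theta(u)+2Bt^3+\tfrac13Bt^3\le2V+7Bt^3.$$

Since $J_\theta(u-v)\ge V$, the set $S_{7Bt^3}$ contains a $q$-dimensional ball of radius $t$. Comparing volumes gives $\operatorname{pack}_r(S_{7Bt^3})\ge(t/(2r))^q$.

Take $r^2=7p^3Bt^3/\sigma$. If $2r\ge t$, the claimed bound exceeds one. Otherwise Lemma 2 bounds the expected packing number by $e^3$, and Markov's inequality gives the claim. ∎

The exponents in Lemmas 3 and 4 grow with $q$. A sufficiently large multiple of $n$ therefore pays for a union bound over all states.

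## 4 Localized Horizon Reduction

We now cover the near-optimal inputs by small boxes and eliminate all but $12n$ variables in each box.

### 4.1 Local Cubes and Charts

Let $A=33np^3B/\sigma$, and let $t$ be the largest power of $\frac12$ with $t\le\beta/(100A^4)$. Set

$$\delta=nBt^5,\qquad\rho=\frac{t^2}{64},\qquad\Delta=\frac\rho p,\qquad N=t^{-8n}.$$

These choices imply

$$t<\frac1B,\qquad2\sqrt n\,t^5\le\rho\le\frac t{24},\qquad3\delta\le Bt^3,\qquad3\delta p^3\le\sigma\Big(\frac\Delta{4p}\Big)^2.\tag{4.1}$$

We divide $\mathcal X$ into cubes $\mathcal X_a$ with side $t^5$ and centers $x_a$. On $\mathcal X_a$ we write $x(\xi)=x_a+2t^5\xi$, with $\xi\in[-\frac14,\frac14]^n$. We also cut the $i$-th axis of $\mathcal U$ at the points $\omega_i+\Delta\mathbb Z$. The shift $\omega$ is uniform on $[0,\Delta]^p$ and independent of $\theta$.

Let $\mathcal R$ be one of the resulting closed grid boxes, and let $u^0\in\mathcal R$. An index that is not free at $u^0$ is *clamped* if $|\partial_{u_i}J_\theta(x_a,u^0)|>Bt$, and *undecided* otherwise. With $H=\nabla_u^2J(x_a,u^0)$, we define three objects.

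- The point $\bar u$ is $u^0$ with each clamped entry moved to its nearest bound.
- The columns of $E$ are an orthonormal basis of a subspace on which $H-BtI$ is positive definite. The subspace has maximal dimension among those supported on the free indices.
- The columns of $G$ are the unit vectors of the undecided indices, together with an orthonormal basis of the orthogonal complement of $E$ within the free indices.

Completing squares and Gram–Schmidt orthogonalization give $E$ and $G$ in polynomial time. Let $q$ be the number of columns of $G$. By Sylvester's law of inertia, $q$ is the number of undecided indices plus the number of eigenvalues of the free block of $H$ that are at most $Bt$.

We call $(\mathcal R,u^0)$ *admissible* if

$$\bar u\in\mathcal R\qquad\text{and}\qquad\|E^\top\nabla_uJ_\theta(x_a,u^0)\|\le2B\rho.\tag{4.2}$$

For an admissible pair with $q\le12n$, consider the box

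$$\mathcal Y=\big\{y\in[-\sqrt p\Delta,\sqrt p\Delta]^q:\ (\bar u+Gy)_i\in[0,1]\text{ for all undecided }i\big\}.$$

Let $y(s)$ be a coordinatewise affine map from $[-\frac14,\frac14]^{12n}$ onto $\mathcal Y$ that ignores the last $12n-q$ entries of $s$. For $z=(\xi,s)$, define

$$\mathcal T_z(w)=w-(E^\top HE)^{-1}E^\top\nabla_uJ_\theta\big(x(\xi),\,\bar u+Gy(s)+Ew\big).$$

With $\mathcal T_z^{\,j}$ denoting the $j$-fold iterate, set

$$\phi^j(z)=\bar u+Gy(s)+E\,\mathcal T_z^{\,j}(0),\qquad W^j(z)=J_\theta\big(x(\xi),\phi^j(z)\big).\tag{4.3}$$

The limits $\phi$ and $W$ as $j\to\infty$ are the *chart* and its *reduced cost*.

### 4.2 Pseudo Algorithm

**Algorithm 1: Horizon reduction**

*Require:* $J$, $B$, $\theta$, $\sigma$, $\beta$, and a $\delta$-solver.

Draw $\omega$ and perform the following steps for each cube $\mathcal X_a$. Report failure if more than $N$ solver calls are needed in total.

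1. Call the solver on $(x_a,\mathcal U)$. Let $\hat V$ be the returned cost, and initialize a list with the box $\mathcal U$.
2. For $i=1,\dots,p$, cut every listed box along the grid of axis $i$ and call the solver at $x_a$ on each part. Keep the parts whose returned cost is at most $\hat V+2\delta$.
3. For every final box $\mathcal R$ with returned point $u^0$, compute $\bar u$, $E$ and $G$. Report failure if $q>12n$.
4. Store the admissible pairs. They index the set $\mathcal C_a$ of charts of $\mathcal X_a$.

### 4.3 Theoretical Analysis

**Theorem 1.** *Let Assumption 1 hold. Algorithm 1 makes at most*

$$N=\big(2npB/(\sigma\beta)\big)^{\mathcal O(n)}$$

*solver calls and fails with probability at most $\beta/2$. Whenever it succeeds, it returns at most $N$ charts with the following properties.*

1. *Each $\phi_c$ is holomorphic on $\mathbb D^{13n}$ and maps $\mathcal Q$ into $\mathcal U$.*
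2. *For every $x=x(\xi)\in\mathcal X_a$, every global minimizer equals $\phi_c(\xi,s)$ for some $c\in\mathcal C_a$ and some $s$ with $(\xi,s)\in\mathcal Q$. In particular,*
$$V(x)=\min_{c\in\mathcal C_a}\ \min_{s\in[-1/4,1/4]^{12n}}W_c(\xi,s).\tag{4.4}$$
3. *The functions $W_c$ and $W_c^j$, and all entries of $\phi_c$ and $\phi_c^j$, have RKHS norm at most $\overline\Gamma:=B+2p$. Moreover, $\|\phi_c^j-\phi_c\|\le2^{-j}$ and $|W_c^j-W_c|\le2^{-j}\overline\Gamma$.*

*Proof.* **Part 1:** We prove statements 1 and 3. Fix an admissible pair and $z\in\mathbb D^{13n}$. Each entry of $y(s)$ has modulus at most $4\sqrt p\Delta$. Since $q\le p$, this gives $\|y(s)\|\le4\rho$. Also $\|\bar u-u^0\|\le\rho$ and $\|x(\xi)-x_a\|\le\rho$. Thus $(x(\xi),\bar u+Gy(s))$ is within $6\rho\le t/4$ of $(x_a,u^0)$.

We have $\|(E^\top HE)^{-1}\|\le1/(Bt)$. Together with (4.2), this yields

$$\|\mathcal T_z(0)\|\le\frac{2B\rho+6B\rho}{Bt}=\frac t8.$$

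For complex $w$ with $\|w\|\le t/4$, the argument of $J_\theta$ in $\mathcal T_z(w)$ is within $t/2$ of $(x_a,u^0)$. The Hessian there differs from $H$ by at most $Bt/2$. Hence $\|D\mathcal T_z(w)\|\le\frac12$.

It follows that $\mathcal T_z$ is a contraction of the ball $\|w\|\le t/4$ into itself. The iterates are holomorphic in $z$, are real for real $z$, and converge uniformly with error at most $2^{-j}$.

All $\phi^j(z)$ are within $t/2$ of $u^0$. Their entries therefore have modulus at most $2$, and $|W^j|\le B+2p$. The same holds for the limits, and (2.2) gives the norm bounds. The bound on $W^j-W$ holds because $J_\theta$ is $\overline\Gamma$-Lipschitz in $u$.

Now let $z\in\mathcal Q$. The clamped entries of $\phi(z)$ are $0$ or $1$. The undecided entries lie in $[0,1]$ by the definition of $\mathcal Y$. The free entries are within $t/2$ of $(t,1-t)$. Hence $\phi(z)\in\mathcal U$.

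**Part 2:** We prove statement 2. Let $u$ be a global minimizer at $x\in\mathcal X_a$. By (2.1), $u\in S_\delta(x_a)$. On any box containing $u$, the solver returns a cost of at most $V(x_a)+2\delta\le\hat V+2\delta$. So some final box $\mathcal R$ contains $u$. Its returned point $u^0$ satisfies

$$\|(x,u)-(x_a,u^0)\|\le2\rho<t.$$

For a clamped index $i$, this implies $\partial_{u_i}J_\theta(x,u)\ne0$. Hence $u_i$ is at a bound, namely the one nearest to $u_i^0$. Thus $u_i=\bar u_i$, and $\bar u\in\mathcal R$.

For a free index, $u_i$ is interior, so the partial derivative vanishes. Thus $E^\top\nabla_uJ_\theta(x,u)=0$. This gives the second condition in (4.2), and the pair is admissible.

The vector $u-\bar u$ vanishes on the clamped indices and has norm at most $\sqrt p\Delta$. It therefore equals $Gy+Ew$ with $y\in\mathcal Y$ and $\|w\|\le t/4$. Choose $s$ with $y(s)=y$. Then $w$ is a fixed point of $\mathcal T_{(\xi,s)}$, and uniqueness gives $u=\phi(\xi,s)$. All chart values on $\mathcal Q$ are feasible, so (4.4) follows.

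**Part 3:** We bound the number of solver calls. Let $Z_a\ge1$ be the number of grid boxes that meet $S_{3\delta}(x_a)$. Every box kept in step 2 contains a returned point in $S_{3\delta}(x_a)$. Hence the list holds at most $Z_a$ boxes after each round. The number of calls for $\mathcal X_a$ is at most

$$1+p(1/\Delta+1)Z_a\le66p^2t^{-2}Z_a.$$

Let $r=\Delta/(4p)$. The set $S_{3\delta}(x_a)$ is covered by $\operatorname{pack}_r(S_{3\delta}(x_a))$ balls of radius $2r$. On average over $\omega$, each ball meets at most $(1+4r/\Delta)^p\le e$ grid boxes. By Lemma 2 and (4.1), the expected number of balls is at most $e^3$. Thus $\mathbb EZ_a\le e^4$.

There are $t^{-5n}$ cubes. By Markov's inequality, more than $N$ calls are needed with probability at most $66e^4p^2t^{3n-2}\le\beta/4$. Every chart comes from a distinct call.

**Part 4:** We bound the probability of failure in step 3. Divide $\mathcal X$ into $(n/t^3)^n$ cubes of side $t^3/n$. Every $x_a$ is within $t^3/2$ of one of their centers $x'$. By (2.1) and (4.1), the returned point $u^0\in S_{3\delta}(x_a)$ of a final box lies in $S_{2Bt^3}(x')$. Moving from $x_a$ to $x'$ changes the gradient and the Hessian at $u^0$ by at most $Bt$.

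If $q>12n$, there are at least $4n$ undecided indices or at least $8n$ small eigenvalues. At $x'$, the event of Lemma 3 then occurs with parameter $4n$, or that of Lemma 4 with parameter $8n$. The probability that this happens at some center is at most

$$\Big(\frac n{t^3}\Big)^n(1+e^3)\Big(\frac{At}n\Big)^{4n}\le22(A^4t)^n\le\frac\beta4.$$

Together with Part 3, this proves the theorem. ∎

## 5 The Explicit Controller

Theorem 1 provides the norm bounds that [1] obtains from an oracle or by extrapolation. We now interpolate the charts and solve the reduced problems offline.

### 5.1 Pseudo Algorithm

For an integer $b\ge1$, let $\epsilon=2^{-b}$, and let $\mathcal X^{(b)}=\mathcal X\cap\epsilon\mathbb Z^n$ be the set of states with $b$ binary digits. Define

$$\gamma=\beta\Big(\frac\epsilon2\Big)^{n+1},\qquad\eta=\frac{\sigma\epsilon^2}4\Big(\frac\gamma{6p}\Big)^3,\qquad M=d+3+\Big\lceil\log_2\frac{p\overline\Gamma^2}\eta\Big\rceil.$$

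Then $\eta\le\epsilon$ and $M=\mathcal O\big(nb+\log(pB/(\sigma\beta))\big)$.

**Algorithm 2: Offline learning**

*Require:* the charts of Algorithm 1, and $b$.

1. For each chart, evaluate $\phi_c^M$ and $W_c^M$ by (4.3) on the uniform grid with $M$ samples per axis. Compute their rounded interpolants $\hat\phi_c$ and $\hat W_c$.
2. Let $s_c(\xi)$ be the lexicographically least minimizer of $\hat W_c(\xi,\cdot)$ on $[-\frac14,\frac14]^{12n}$. For each $c$ and $i$, compute a quantifier-free formula in $(\xi,\alpha)$ equivalent to $\hat\phi_{c,i}(\xi,s_c(\xi))\le\alpha$.
3. For all $c,c'\in\mathcal C_a$, compute a quantifier-free formula in $\xi$ equivalent to $\min_s\hat W_c\le\min_s\hat W_{c'}$.
4. For each $a$, compute a cylindrical decomposition for the polynomials of step 3. Label each cell with the first chart that attains the smallest minimum.

**Algorithm 3: Online evaluation**

*Require:* $x\in\mathcal X^{(b)}$ and an index $i$.

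1. Find the cube of $x$, using a fixed rule on boundaries. Locate its coordinate $\xi$ in the decomposition and read the label $c$.
2. Perform $M$ bisection steps for $\alpha\in[0,1]$, using the stored formula for $(c,i)$. Return the result as $h_i(x)$.

The online phase does not evaluate the model and solves no optimization problem.

### 5.2 Theoretical Analysis

**Theorem 2.** *Let Assumption 1 hold and fix $n$.*

1. *Whenever Algorithm 1 succeeds, for every $b$ and every $x\in\mathcal X^{(b)}$,*
$$h(x)\in\mathcal U,\qquad J_\theta(x,h(x))\le V(x)+2^{-b}.$$
2. *With probability at least $1-\beta$, Algorithm 1 succeeds and the following holds for all $b$ at once. The global minimizer $f(x)$ is unique at every $x\in\mathcal X^{(b)}$, and*
$$\|f(x)-h(x)\|\le2^{-b}\qquad\forall x\in\mathcal X^{(b)}.$$
3. *Algorithm 2 uses at most $NM^{13n}$ samples and no solver calls. Its running time and the size of its output are polynomial in $p$, $B$, $1/\sigma$, $1/\beta$ and $b$. Algorithm 3 uses a number of bit operations polynomial in $b+\log(pB/(\sigma\beta))$.*

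*Proof.* **Part 1:** Three errors enter the interpolants. Truncating the iteration contributes at most $2^{-M}\overline\Gamma$ by Theorem 1. Interpolation contributes at most $2^{d-M}\overline\Gamma$ by Lemma 1. Rounding contributes at most $2^{-M}$. Hence, on $\mathcal Q$,

$$|\hat W_c-W_c|\le\mu,\qquad|\hat\phi_{c,i}-\phi_{c,i}|\le\mu,\qquad\mu:=2^{d+1-M}\overline\Gamma.$$

Let $c$ be the selected chart and $u=\phi_c(\xi,s_c(\xi))\in\mathcal U$. By (4.4), $J_\theta(x,u)\le V(x)+2\mu$.

The bisection returns the projection of $\hat\phi_{c,i}(\xi,s_c(\xi))$ onto $[0,1]$, up to an error $2^{-M}\le\mu$. Thus $h(x)\in\mathcal U$ and $\|h(x)-u\|\le2\sqrt p\,\mu$. It follows that

$$J_\theta(x,h(x))-V(x)\le2\mu+2\sqrt p\,\overline\Gamma\mu\le p\overline\Gamma^22^{d+3-M}\le\eta.\tag{5.1}$$

**Part 2:** The packing number $\operatorname{pack}_{\epsilon/2}(S_\eta(x))$ is always at least one. It is at least two if $\operatorname{diam}S_\eta(x)\ge\epsilon$. Lemma 2 therefore gives

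$$\mathbb P\big(\operatorname{diam}S_\eta(x)\ge\epsilon\big)\le e^{\gamma/2}-1\le\gamma.$$

The set $\mathcal X^{(b)}$ has at most $(2/\epsilon)^n$ points. Summing over these points and over $b$ gives a total probability of at most $\sum_{b\ge1}\beta2^{-b-1}=\beta/2$.

Exclude this event and the failure of Algorithm 1. A state in $\mathcal X^{(b)}$ also lies in $\mathcal X^{(b')}$ for all $b'\ge b$, so its set of minimizers has diameter zero. By (5.1), both $f(x)$ and $h(x)$ lie in $S_\eta(x)$. This proves statement 2.

**Part 3:** Each sample takes $M$ iterations of $\mathcal T_z$, and each interpolant takes one linear system of size $M^d$. The rounded interpolants are rational functions of a fixed number of variables. Their degrees and bit lengths are $M^{\mathcal O(1)}$, and their denominators are positive on $\mathcal Q$.

By (A1), each formula in steps 2 and 3 is computed in time $M^{\mathcal O(1)}$, which also bounds its length. There are at most $pN+N^2$ formulas. By (A2), step 4 takes time $(NM)^{\mathcal O(1)}$. Point location and bisection take $(M+\log N)^{\mathcal O(1)}$ bit operations. ∎

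For an arbitrary real state, evaluate $h$ at a nearest point of $\mathcal X^{(b)}$. By (2.1), the result is suboptimal by at most $(1+B\sqrt n)2^{-b}$. This holds on all of $\mathcal X$, including the discontinuities of the law.

## 6 Application to MPC

We now derive Assumption 1 from bounds on the model and implement the solver. We then show that the perturbation is necessary.

### 6.1 Polynomial-time Construction

Let $u=(v_0,\dots,v_{T-1})$ with $v_j\in[0,1]^m$, so that $p=mT$. Consider

$$x_0=x,\qquad x_{j+1}=F_j(x_j,v_j),\qquad J(x,u)=\sum_{j=0}^{T-1}\ell_j(x_j,v_j)+\ell_T(x_T).$$

Let $\mathcal Z_j$ be the set of states reachable from $\mathcal X$ at time $j$.

**Assumption 2.** *A constant $K\ge2$ is known such that $\mathcal Z_j\subseteq[-K,K]^n$ for all $j$. Within complex distance $1/K$ of $\mathcal Z_j\times[0,1]^m$:*

1. *$F_j$ and $\ell_j$ are holomorphic, and real for real arguments;*
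2. *these functions and their first derivatives have norm at most $K$;*
3. *$\|\partial_xF_j\|\le K^{1/T}$.*

If the trajectories stay in a fixed compact set, $K$ is independent of $T$ in two common cases. One is the Euler discretization of a fixed analytic problem over a fixed time interval. The other is a fixed analytic plant and cost with $\|\partial_xF\|<1$ on that set, over any horizon. For an unstable plant over a growing time interval, $K$ can be exponential in $T$.

**Theorem 3.** *Let Assumption 2 hold and fix $n$ and $m$. There is an offline algorithm, with running time polynomial in $T$, $K$, $1/\sigma$, $1/\beta$ and $b$, that uses only evaluations of $F_j$, $\ell_j$ and their first two derivatives. With probability at least $1-\beta$, it returns a controller that is within $2^{-b}$ of the unique global minimizer of $J_\theta(x,\cdot)$ at every $x\in\mathcal X^{(b)}$. Any controller it returns is suboptimal by at most $2^{-b}$ on $\mathcal X^{(b)}$. The first input is evaluated in a number of bit operations polynomial in $b+\log(TK/(\sigma\beta))$.*

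*Proof.* **Part 1:** Take a real trajectory. Perturb its initial state, each input, and each state update by complex vectors of norm at most $\tau\le\tau_0:=1/(3K^3T)$. As long as the arguments stay within $1/K$ of the original ones, the state errors satisfy

$$e_0\le\tau,\qquad e_{j+1}\le K^{1/T}e_j+(K+1)\tau.$$

Induction gives

$$e_j\le2K^2T\tau,\tag{6.1}$$

and the arguments do stay in range, because $2K^2T\tau+\tau<1/K$.

Thus $J$ is holomorphic and bounded by $K(T+1)$ within distance $\tau_0$ of $\mathcal X\times\mathcal U$. Cauchy's estimates give Assumption 1 with $B=K(T+1)(6/\tau_0)^3$. The chain rule gives the gradient and the Hessian of $J$ in polynomial time.

**Part 2:** We construct a $\delta$-solver. Let $\tau=\delta/(16mK^3T^2)$, which is at most $\tau_0$. A box $\mathcal R$ is a product of boxes for the individual inputs. Replace each factor by a $\tau$-dense grid inside it, and round every successor state to a $\tau$-dense lattice in $\mathbb R^n$.

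By (6.1), the rounded trajectories stay in a bounded set on which the model is defined. There are polynomially many states and inputs per stage. Forward dynamic programming therefore minimizes the rounded cost, including the term $-\theta^\top u$, in polynomial time.

Let $u\in\mathcal R$, and take a gridded sequence within $\tau$ of $u$ at each stage. By (6.1), its rounded cost differs from $J_\theta(x,u)$ by at most

$$(T+1)(2K^3T+K+m)\tau\le8mK^3T^2\tau=\delta/2.$$

Apply this once to the computed sequence and once to a minimizer over $\mathcal R$. It shows that the computed sequence is $\delta$-optimal. Since $N$ and $1/\delta$ are polynomial, Theorems 1 and 2 complete the proof. ∎

**Remark 1.** On the event of Theorem 3, the loop closed with $h$ is the loop closed with the exact perturbed MPC, acting on the same $b$-bit measurement, under an input disturbance of size at most $2^{-b}$. Every guarantee that the latter loop has within $\mathcal X$ under such disturbances is inherited, as in [1], [3]. Establishing that robustness remains part of the MPC design.

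**Remark 2.** Two extensions need no new proof.

- *Binary inputs.* Adding $Bu_i(1-u_i)$ makes the cost strictly concave in $u_i$. It forces $u_i\in\{0,1\}$ at every minimizer and does not change the cost of binary choices.
- *Soft state constraints.* An analytic constraint $g(x_j)\le0$ can be represented by the penalty $\lambda(g(x_j)+\chi+Cs_j)^2$. Here $\lambda,C>0$ are constants, $\chi>0$ is a tightening, and $s_j\in[0,1]$ is an additional input. If all cost terms are nonnegative, any sequence with $J\le\lambda\chi^2$ satisfies the original constraint.

### 6.2 Necessity of the Perturbation

The following construction adapts the hardness of subset sum with preprocessing [22].

**Proposition 1.** *There is a family of problems with $n=m=1$ that satisfies Assumption 2 with $K=T+20$, together with word lengths $b=\mathcal O(T)$, for which the following holds. Choose any $\theta\in[0,\sigma]^T$ with $0\le\sigma<2^{-2b-1}/T$. If data structures of polynomial size and query time give the first optimal input to within $1/3$ on $\mathcal X^{(b)}$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

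*Proof.* **Part 1:** Positive one-in-three satisfiability is NP-complete [23]. It asks for binary $z_1,\dots,z_\nu$ such that each triple in a given list has sum one. For every possible triple $\{i,j,l\}$, introduce six new binary variables and the two equations

$$z_i+z_j+z_l+w_1+w_2+w_3=c,\qquad w_1+\dots+w_6=c'.$$

Set $(c,c')=(1,0)$ if the triple is listed, and $(c,c')=(3,3)$ otherwise. An unlisted triple then imposes no restriction on $z$. The system is solvable exactly when the instance is satisfiable, and its left-hand sides depend only on $\nu$.

Let $R=2\binom\nu3$ and $b=3R$. Multiply equation $r$ by $8^{-r}$ and sum over $r=1,\dots,R$. Each left-hand side is at most six, so no carries occur. We obtain one equivalent equation

$$\sum_{j=1}^{T-1}a_jv_j=x.$$

The weights $a_j\ge0$ depend only on $\nu$ and have sum less than one. The instance is encoded in $x\in\mathcal X^{(b)}$.

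**Part 2:** Consider the dynamics $x_1=x_0(1-v_0)$ and $x_{j+1}=x_j-a_jv_j$ for $j\ge1$, with the cost

$$J=2^{-2b-1}v_0+2\sum_{j=0}^{T-1}v_j(1-v_j)+x_T^2.$$

Assumption 2 holds with $K=T+20$, since $1+1/K\le K^{1/T}$. The cost $J_\theta$ is strictly concave in each $v_j$, so all minimizers are binary.

Among binary sequences with $v_0=1$, the least value of $J$ is $2^{-2b-1}$. Among those with $v_0=0$, it is zero if the instance is satisfiable and at least $2^{-2b}$ otherwise. The perturbation changes cost differences by at most $T\sigma<2^{-2b-1}$. Hence the optimal $v_0$ is zero for satisfiable instances and one for all others. The data structure is therefore polynomial advice for an NP-complete problem. ∎

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, Theorem 3 thus has no analogue for $\sigma=0$, and $1/\sigma$ cannot be replaced by $\log(1/\sigma)$.

## 7 Summary and Outlook

For analytic costs with box constraints, one random linear term reduces a nonconvex parametric problem to polynomially many problems with $12n$ variables and known RKHS norms. For MPC with fixed dimensions and polynomially bounded sensitivity, this yields an explicit approximation of the globally optimal law in polynomial time. Its online cost is polylogarithmic in the horizon and in the inverse accuracy.

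As usual in smoothed analysis, the accuracy refers to the perturbed problem. Relative to the original cost, the perturbation can lose up to $p\sigma$, and a gridded controller would also reach that level. The content of our results is the regime $\epsilon\ll\sigma$, where the same charts serve every accuracy.

Three questions remain open. The first is whether hard state constraints admit the same polynomial bound once their offsets are also perturbed. The proof of Lemma 3 moves each nearly active constraint independently, which general constraints do not allow. The second is whether $12n$ can be lowered to $n$, as [16] suggests. The third is whether the interpolation step, for which we use exact arithmetic, can be made as well conditioned as the method of [1].
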